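# On Closed Manifolds, Open-Loop Cloning Amplifies Small Errors Exponentially Unless the Geometry Is Locally Homogeneous

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloned policy that receives no online correction carries all of its past errors, and the geometry of the state space decides what becomes of them. A recent constant-curvature analysis finds bounded, diffusive or exponential error according to the sign of curvature, but its learner is realigned with the expert at every step. We remove that realignment and allow any closed Riemannian manifold. The learner replays the expert's commands, with small noise, in a frame that it carries by parallel transport. Commands are independent, bounded and isotropic, and include sufficiently short steps. For the mean-square tracking error at leading order in the noise, we prove a trichotomy in which no regime has a bounded floor. Growth is linear exactly on locally symmetric spaces of nonnegative curvature. It is superlinear but polynomially bounded on an exceptional class of locally homogeneous spaces, which we list in dimension three. It is exponential on every other manifold. The main step is a rigidity theorem in all dimensions: if Killing transport on a closed manifold grows at most polynomially, then the universal cover is homogeneous.

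## 1 Introduction

Behavioral cloning (BC) is trained on single steps and deployed over many, so its errors compound (Ross & Bagnell, 2010). Anonymous (2027) asked how rollout geometry governs this compounding when there is no online correction. In constant curvature, they obtain a bounded error floor for $\kappa>0$, diffusive growth for $\kappa=0$, and exponential growth for $\kappa<0$.

Two features of that model limit the answer. Its spaces are maximally symmetric. Its learner also receives the expert's action by parallel transport from the expert's current state, which corrects the learner's heading at every step. An uncorrected learner has to carry its own heading, as a vehicle does under dead reckoning or while executing an action chunk. Curvature then turns position error into heading error, and heading error creates more position error. This leads to our question: *on which state manifolds can an uncorrected learner avoid exponential compounding?*

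We study this question on closed manifolds, for open-loop replay of isotropic commands that include short steps, and for the leading-order mean-square error. In this setting, our contributions are:

- **No error floor, and an exact diffusive criterion.** The error grows at least linearly on every closed manifold. It grows linearly if and only if the manifold is locally symmetric with nonnegative sectional curvature.
- **A rigidity theorem for subexponential compounding.** If the error does not grow exponentially, the universal cover is homogeneous and has continuous isotropy. In particular, any spatial variation of curvature forces exponential growth, whatever its sign.
- **A complete classification in dimensions two and three.** The only intermediate geometries are the Berger spheres and the Heisenberg group. All three regimes occur for positively curved metrics on $\mathrm{SO}(3)$.

## 2 Related Work

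**Compounding error in imitation learning.** Simchowitz et al. (2025) construct Euclidean problems in which smooth deterministic imitators suffer exponential compounding. Zhang et al. (2026) show that action chunking avoids it when the open-loop dynamics are stable, and Goyal (2026) measures this stability empirically. We identify when geometry alone makes open-loop execution unstable. Our command and noise models follow Anonymous (2027). Their theorem concerns the realigned learner and is consistent with ours (Remark 2).

**Stochastic flows and holonomy.** Our rollout is a discrete version of the canonical stochastic flow on the frame bundle. Carverhill & Elworthy (1986) introduced its Lyapunov exponents as Riemannian invariants and proved bounds on them. The exponents were computed for hyperbolic space by Baxendale (1986) and for symmetric spaces of noncompact type by Liao (1994). The principle that slow growth forces an invariant structure goes back to Furstenberg (1963) and, for flows, Baxendale (1989).

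Our task is to determine what such a structure says about the metric. The relevant connection is Kostant's (1955), which Costanza et al. (2021) study on locally symmetric spaces. We know of no earlier result deriving local homogeneity from its growth. Our proof borrows the linear algebra of distal groups (Conze & Guivarc'h, 1974) and the splitting of curvature tensors used in holonomy theory (Simons, 1962). Its use of compactness was suggested by Gallot's (1979) theorem on cones.

## 3 Theory

### 3.1 Setup

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, with universal cover $\tilde M$ and curvature $R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$. An agent at $s$ carries an orthonormal frame $u:\mathbb R^d\to T_sM$, which is a point of the frame bundle $O(M)$. A command $a\in\mathbb R^d$ moves the agent along the geodesic to $\exp_s(ua)$ and parallel transports the frame. Call this map $\varphi_a$. The expert and learner start from the same uniformly distributed frame and follow
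$$u^*_{t+1}=\varphi_{a_t}(u^*_t),\qquad \hat u_{t+1}=\varphi_{a_t+\varepsilon z_t}(\hat u_t).$$

The noises $z_t$ are i.i.d., bounded and independent of the commands, with mean zero and covariance $I/d$. The commands $a_t$ are i.i.d. with a bounded rotation-invariant law. We assume that its support contains a sphere of some radius $v\in(0,v_0]$, where $v_0=v_0(M)>0$ is given by Lemma 9. Examples are the uniform law on a small sphere and the uniform law on a ball of any radius.

Let $e_T$ be the distance between the two states at time $T$. We study the leading-order mean-square error
$$x_T=\lim_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E[e_T^2].$$
Constants $c,C>0$ may depend on $M$ and the command law, but not on $T$.

### 3.2 Error Recurrence

A tangent vector to $O(M)$ is a pair $\zeta=(J,A)\in\mathbb R^d\oplus\mathfrak{so}(d)$, consisting of a position error and a heading error read in the frame. Each fixed pair defines a *constant field* on $O(M)$, and $\varphi_a$ is the time-one flow of $(a,0)$. Writing $R_u$ for the curvature in the frame $u$, Cartan's structure equations are
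$$[(J_1,A_1),(J_2,A_2)]_u=\big(A_1J_2-A_2J_1,\ [A_1,A_2]-R_u(J_1,J_2)\big).\tag{1}$$
Such pairs are also elements of $E=TM\oplus\mathfrak{so}(TM)$, which carries the *Killing connection*
$$D_a(J,A)=\big(\nabla_aJ-Aa,\ \nabla_aA-R(a,J)\big).\tag{2}$$

**Lemma 1 (Errors Follow Killing Transport).** *The derivative of the flow of a constant field, possibly time-dependent, is $D$-parallel transport along the projected path. Consequently $\zeta_t=(J_t,A_t)=\partial_\varepsilon\hat u_t|_{\varepsilon=0}$ satisfies*
$$\zeta_{t+1}=P_{t\to t+1}\zeta_t+\iota_tz_t,\qquad \iota_tz=\int_t^{t+1}P_{\tau\to t+1}(z,0)\,d\tau,\tag{3}$$
*where $P$ is $D$-transport along the expert's path. Moreover $x_T=\mathbb E|J_T|^2$.*

*Proof.* A vector carried by the flow of $(a,B)$ obeys $\dot\zeta=-[(a,B),\zeta]$. By (1), this reads $\dot J+BJ=Aa$ and $\dot A+[B,A]=R(a,J)$. The left sides are covariant derivatives in the moving frame, so $D_a\zeta=0$. Variation of constants gives (3). Since commands and noise are bounded, $e_T=\varepsilon|J_T|+O(\varepsilon^2)$ uniformly for fixed $T$. □

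**Remark 2 (Where the Contracted Error Goes).** In constant curvature $\kappa>0$ with $|a_t|=v$, put $\lambda=\sin^2(\sqrt\kappa\,v)$ and $h_t=\mathbb E|A_t|^2/\kappa$, where $|A|^2=\frac12\operatorname{tr}A^\top A$. Averaging (3) over directions gives
$$\begin{pmatrix}x_{t+1}\\h_{t+1}\end{pmatrix}=\begin{pmatrix}1-\frac{d-1}{d}\lambda&\frac2d\lambda\\ \frac{d-1}{d}\lambda&1-\frac2d\lambda\end{pmatrix}\begin{pmatrix}x_t\\h_t\end{pmatrix}+\text{const}.$$
The upper-left entry is the contraction factor $\beta_{\det}$ of Anonymous (2027), whose learner resets $h_t$ to zero. Both columns sum to one. Without the reset, positive curvature only exchanges position error for heading error.

### 3.3 Main Result: Rigidity and Three Error Regimes

Call $M$ **tame** if the norm of $D$-transport along every path is bounded by a fixed polynomial in the length of the path. This property depends only on $\tilde M$.

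**Theorem 3 (Rigidity).** *If a closed manifold $M$ is tame, then the isometry group of $\tilde M$ acts transitively, with isotropy groups of positive dimension.*

*Proof sketch.* Suppose the action is not transitive. Let $F_-$ be the largest parallel subbundle of $E$ that annihilates all isometry-invariant functions. Tameness gives a larger parallel subbundle $F$ such that $F/F_-$ has a parallel metric. A monotone quantity along geodesics normal to the orbits shows that $F/F_-$ is flat. The variation of curvature along $F$ then comes from locally homogeneous quotients. Analyzing these quotients produces a Killing field transverse to its own orbit, which is impossible. Appendix A.4 gives the full argument. □

**Theorem 4 (Three Error Regimes).** *Under the setup of Section 3.1, exactly one of the following holds.*

1. ***Diffusive.*** *$M$ is locally symmetric with nonnegative sectional curvature, and $cT\le x_T\le CT$.*
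2. ***Polynomial.*** *$M$ is tame but not locally symmetric. Then $x_T/T\to\infty$ and $x_T\le CT^{d(d+1)-1}$, and $\tilde M$ is homogeneous with isotropy of positive dimension.*
3. ***Exponential.*** *$M$ is not tame, and $ce^{cT}\le x_T\le e^{CT}$.*

The proof is in Appendix A.3. It uses the concavity of $\log\det$ to turn one expanding holonomy element into exponential growth of the second moment.

### 3.4 Corollaries

**Corollary 5 (No Floor, and Fragility).** *Under the setup of Section 3.1, $x_T\ge cT$ on every closed manifold. If $M$ is not locally homogeneous, or if $\tilde M$ has a finite isotropy group, then $x_T$ grows exponentially.*

**Action chunking.** An open-loop chunk of $H$ commands, started without error, ends with leading-order error $\varepsilon^2x_H$. Consider the largest $H$ with $\varepsilon^2x_H\le\delta^2$, as $\delta/\varepsilon\to\infty$. It is of order $(\delta/\varepsilon)^2$ in the diffusive regime and of order $\log(\delta/\varepsilon)$ in the exponential regime.

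## 4 Examples

### 4.1 Dimensions Two and Three Are Completely Classified

**Corollary 6 (Low Dimensions).** *Under the setup of Section 3.1, the regimes for $d\le3$ are given by the metric of $\tilde M$ as follows.*

| | Diffusive | Polynomial | Exponential |
|---|---|---|---|
| $d=2$ | $\mathbb R^2$, round $\mathbb S^2$ | none | all others |
| $d=3$ | $\mathbb R^3$, round $\mathbb S^3$, round $\mathbb S^2\times\mathbb R$ | non-round Berger spheres, the Heisenberg group | all others |

*Proof.* Homogeneous surfaces have constant curvature, which settles $d=2$.

For $d=3$, a non-symmetric simply connected homogeneous space with continuous isotropy is a Berger sphere, the Heisenberg group, or $\widetilde{\mathrm{SL}}_2(\mathbb R)$. Each has a four-dimensional isometry group and a central unit Killing field $W$ with $\nabla_aW=\tau\,a\times W$ for a constant $\tau$ (see Daniel, 2007).

The map $u\mapsto u^{-1}W\in\mathbb S^2$ therefore carries constant fields on the oriented frame bundle to infinitesimal rotations. Its four-dimensional fibres are tangent to the Killing jets $(Z,\nabla Z)$. Hence $E$ modulo the Killing jets has a parallel metric, and $M$ is tame exactly when these jets grow polynomially. That means that $\|\mathrm{Ad}\,k\|$ is polynomially bounded in the displacement of a base point under the isometry $k$. This holds for compact groups and for the Heisenberg group extended by rotations. It fails for $\widetilde{\mathrm{SL}}_2(\mathbb R)$. □

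### 4.2 SO(3) Shows All Three Regimes Under Positive Curvature

Give $\mathrm{SO}(3)$ the kinetic-energy metric of a rigid body. Its isometry group has dimension six, four or three, according as three, exactly two or no principal moments of inertia coincide. By Corollary 6, the error is diffusive for a spherical top, polynomial for a symmetric top, and exponential for an asymmetric top. All three types occur arbitrarily close to the round metric, where the curvature is positive.

## 5 Discussion and Conclusion

**Scope and broader settings.** We take $\varepsilon\to0$ before $T\to\infty$; at fixed noise, the error is capped by the diameter. The results concern second moments, and we make no claim about almost-sure exponents. Policies with state feedback, and other rules for carrying the frame, are outside the model. Some condition on step length is necessary: on a Zoll sphere whose geodesics close at length $|a|$, the map $\varphi_a$ is the identity. For $d\ge4$, we prove that the polynomial regime is locally homogeneous, but we do not list its members.

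**Conclusion.** In this model, positive curvature does not protect an uncorrected learner. Avoiding exponential growth requires that the geometry look the same near every point, and diffusive growth requires local symmetry as well. Stability conclusions drawn from symmetric model spaces can therefore fail under arbitrarily small changes of the metric.

## A Complete Proofs

For subbundles and quotients of $E$, "parallel" and "transport" refer to $D$. Put $V=0\oplus\mathfrak{so}(TM)$ and $n=\operatorname{rank}E=d(d+1)/2$. We identify bivectors with skew maps by $\langle a\wedge b,A\rangle=\langle Aa,b\rangle$. The parallel sections of $E$ over $\tilde M$ are the jets $(Z,\nabla Z)$ of Killing fields (Kostant, 1955). By (1), the curvature of $D$ is
$$K(a,b)\zeta=\big(0,(\zeta R)(a,b)\big),\tag{4}$$
where $\zeta R=\nabla_JR-A\cdot R$ is the derivative of $u\mapsto R_u$ along $\zeta=(J,A)$. In particular, $\zeta R$ is an algebraic curvature tensor.

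Let $E_0$ be the smallest parallel subbundle containing $TM\oplus0$. By (2), $E_0=TM\oplus\mathfrak h$, where $\mathfrak h$ is the smallest $\nabla$-parallel subbundle containing all $R(a,b)$. Transport on $E/E_0$ is isometric. On $E_0$ it has determinant $\pm1$, because $D-\nabla$ is off-diagonal. The errors in (3) lie in $E_0$.

### A.1 Two Lemmas on the Killing Connection

**Lemma 7 (Unit Eigenvalues).**

(a) *An irreducible real matrix group, all of whose eigenvalues have modulus one, preserves an inner product.*

(b) *$M$ is tame if and only if all eigenvalues of the holonomy group of $E_0$ have modulus one. In that case transport over length $\ell$ has norm at most $C(1+\ell)^{n-1}$.*

*Proof.* (a) This is Burnside's argument. The group spans a simple algebra, on which $\operatorname{tr}(XY)$ is nondegenerate. Traces of group elements are bounded. Pairing with a basis of group elements therefore shows that the group is bounded.

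(b) Repeating a loop in either direction shows that tameness forces unit eigenvalues. Conversely, unit eigenvalues on $E_0$ give unit eigenvalues on $E$. By (a), $E$ then has a parallel filtration whose quotients carry parallel metrics. The transport equation is block triangular, with isometric diagonal blocks and bounded coefficients. Integrating at most $n-1$ times gives the bound. □

**Lemma 8 (Curvature of a Metric Quotient).** *Let $F_-\subset F\subset E$ be parallel, and suppose $Q=F/F_-$ has a parallel metric $q$. Then the curvature of $Q$ satisfies $K_Q(\eta)=0$ for every bivector $\eta\perp F_-\cap V$.*

*Proof.* Take covectors $\xi_1,\xi_2,\xi_3$ annihilating $F_-$, with $V$-components $\eta_i$ and images $\bar\xi_i\in Q^*$. Such components fill $(F_-\cap V)^\perp$. Let $\zeta_3\in F$ lift the $q$-dual of $\bar\xi_3$. By (4),
$$q\big(K_{Q^*}(\eta_1)\bar\xi_2,\bar\xi_3\big)=-\langle\eta_2,(\zeta_3R)(\eta_1)\rangle .$$
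The left side is skew in the indices $2,3$, and the right side is symmetric in $1,2$. A trilinear form with both symmetries is zero. □

### A.2 From Holonomy to Second Moments

A *$v$-polygon* is a broken geodesic whose sides all have length $v$.

**Lemma 9 (Short Steps Suffice).** *There is $v_0>0$, smaller than the injectivity radius, such that for $0<v\le v_0$:*

(a) *transport along any path equals transport along a $v$-polygon with the same endpoints;*

(b) *the transports of the vectors $\iota z$, over all steps of length $v$, span every fibre of $E_0$.*

*Proof.* For small $v$, any segment shorter than $v$ can be replaced by two sides of length $v$. A fixed broken geodesic is therefore homotopic to a $v$-polygon whose transport differs by $O(v)$. For (a), it is thus enough to show that closed $v$-polygons realize the restricted holonomy group.

By the Ambrose–Singer theorem, the Lie algebra of that group is spanned by finitely many elements $P_\sigma^{-1}K(a,b)P_\sigma$, with $\sigma$ a broken geodesic and $a,b$ orthonormal. Approximate $\sigma$ by a polygon. At its end, attach a rhombus of side $v$ and angle $\vartheta$ in the direction of the plane of $a,b$. The rhombus has holonomy $1\pm v^2\sin\vartheta\,K(a,b)+O(v^3)$, and the expansion can be differentiated in $\vartheta$.

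Varying $\vartheta$ near $\pi/3$ gives curves of polygon holonomies. Translate them to the identity. For small $v$, their velocities span the holonomy algebra. Products of these curves then cover a neighbourhood of the identity, which proves (a).

For (b), one fibre of $E_0$ is spanned by finitely many transports of vectors $(z,0)$. Since $\iota z=(z,0)+O(v)$ lies in $E_0$, the perturbed vectors still span for small $v$. □

By Liouville's theorem, the expert's states $s_t$ form a stationary reversible Markov chain. Put $y_t=\mathbb E\|P_{0\to t}|_{E_0}\|_{\rm HS}^2$.

**Lemma 10 (Position Error Detects All Growth).** *The sequence $x_T$ is nondecreasing, $x_1>0$, and for some integer $k\ge1$,*
$$c\sum_{0\le j<\lfloor T/k\rfloor}y_{jk}\le x_{T+1}\le C\sum_{0\le t\le T}y_t.$$

*Proof.* The noises in (3) are centred and independent, so their contributions to second moments add. With stationarity, this gives monotonicity and the upper bound. Gauss's lemma gives $x_1>0$.

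If $J=0$ and $A\ne0$, then $Aa\ne0$ for some $a$ of length $v$. That step creates a nonzero position error, because it contains no conjugate points. By compactness, $x_T+x_{T+1}\ge c\,\mathbb E|\zeta_T|^2$.

Let $\Gamma_k(s)$ be the covariance of $\zeta_k$ given $s_k=s$. By reversibility it is an expectation over walks started at $s$, so it is continuous in $s$ and increasing in $k$. A covector in its kernel for all $k$ annihilates every $\iota z$ transported to $s$ along $v$-polygons. By Lemma 9, such a covector vanishes on $E_0$. Compactness gives one $k$ with $\Gamma_k\ge c$ on $E_0$ everywhere.

Now group the noises into blocks of length $k$, counting back from $T$. The Markov property gives $\mathbb E|\zeta_T|^2\ge c\sum_{j<\lfloor T/k\rfloor}y_{jk}$. □

**Lemma 11 (Log-Determinant Growth).** *Let $H$ be the holonomy group of $E_0$. Always $y_t\ge1$. If $H$ is unbounded, then $y_t\to\infty$. If some element of $H$ has spectral radius above one, then $y_t\ge ce^{ct}$.*

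*Proof.* Work on $E_0$, of rank $r$, and normalize the volume of $M$ to one. Let
$$\Sigma_t(s)=\mathbb E[P_{0\to t}^\top P_{0\to t}\mid s_0=s],\qquad \psi_t=\int_M\log\det\Sigma_t .$$
Concavity gives $\det\Sigma_t\ge1$ and $y_t\ge re^{\psi_t/r}$.

*Step 1 (Increment).* Draw two $k$-step expert paths that share the endpoints $(s_0,s_k)$ and are conditionally independent given them. Let $P_1,P_2$ be their transports. Put $h=P_2P_1^{-1}$ and $\Sigma=\Sigma_t(s_k)$. Then
$$\Sigma_{t+k}(s_0)=\mathbb E\big[\tfrac12P_1^\top(\Sigma+h^\top\Sigma h)P_1\mid s_0\big].$$
Let $\sigma_j$ be the singular values of $\Sigma^{1/2}h\Sigma^{-1/2}$. Their product is one, so concavity of $\log\det$ gives
$$\psi_{t+k}-\psi_t\ge\mathbb E\sum_j\log\frac{1+\sigma_j^2}{2}=\mathbb E\sum_j\log\cosh(\log\sigma_j)\ge0.\tag{5}$$

*Step 2 (Loops that occur).* By Lemma 9, closed $v$-polygons at $s$ with an even number of sides realize a subgroup $H_s^+$ of index at most two in the holonomy group at $s$. Fix $g\in H_s^+$.

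Compare an even closed polygon with a back-and-forth polygon having as many sides. Follow both by a common piece ending at $s$, whose last two sides are not collinear. For every large $k$, a suitable choice gives two $k$-step paths with $h=g$.

The endpoint map is a submersion at both paths. The endpoint laws of small neighbourhoods of the two paths therefore dominate a common multiple of volume near the shared endpoints. Hence, for almost every value of $s_k$ near $s$, the matrix $h$ is close to $g$ with positive conditional probability.

*Step 3 (Conclusion).* The largest $\sigma_j$ is at least the spectral radius of $h$. If $H$ has an element of spectral radius above one, so does $H_s^+$. For a suitable $k$, the increment (5) is then bounded below by a positive constant independent of $t$. This gives exponential growth.

Suppose $H$ is unbounded but $y_t\le C$ for infinitely many $t$. For each such $t$, the condition number of $\Sigma_t$ is at most a constant $C'$ on a set of volume at least $1/2$. By Step 2 and compactness, there is one $k$ for which $\Pr(\|h\|>2\sqrt{C'}\mid s_k)>0$ almost everywhere. The integral of this probability over sets of volume at least $1/2$ is bounded below. So (5) is bounded below by a positive constant for infinitely many $t$. Then $\psi_t\to\infty$, a contradiction. □

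### A.3 Proof of Theorem 4 (Three Error Regimes)

We first show that $H$ is bounded exactly when $M$ is locally symmetric with nonnegative curvature.

If $H$ is bounded, then $E_0$ has a parallel metric. Lemma 8 with $F_-=0$ makes $E_0$ flat, and (4) with $\zeta=(J,0)$ gives $\nabla R=0$. A negative sectional curvature would then give an unbounded Jacobi field with zero initial derivative. Such a field is a transport within $E_0$, so this is impossible.

Conversely, on such a space the curvature operator $\mathcal R(a\wedge b)=-R(a,b)$ is parallel, and it is positive definite on its image $\mathfrak h$. By (2), transport preserves $|J|^2+\langle\mathcal R^{-1}A,A\rangle$ on $E_0$.

If $H$ is bounded, then $1\le y_t\le C$, and Lemma 10 gives case 1. If $H$ is unbounded and $M$ is tame, Lemmas 7, 10 and 11 give the bounds in case 2, and Theorem 3 gives homogeneity. Here $M$ is not locally symmetric, since a symmetric space with a negative sectional curvature has an exponentially growing Jacobi field. If $M$ is not tame, the same lemmas give the lower bound in case 3. The upper bound holds because steps are bounded. □

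### A.4 Proof of Theorem 3 (Rigidity)

We use two published results.

- **(CL)** An isometry of a connected equiregular sub-Riemannian manifold that fixes a point, and whose differential is the identity on the horizontal space there, is the identity (Capogna & Le Donne, 2016, Corollary 1.8).
- **(RF)** A locally homogeneous Ricci-flat Riemannian manifold, complete or not, is flat (Alekseevskii & Kimel'fel'd, 1975; Spiro, 1993).

The isometry group $\mathcal I$ acts properly and cocompactly on $\tilde M$. Let $N_s$ be the normal space to the orbit at $s$, and call points of principal orbits *regular*. The following facts are standard consequences of the slice theorem (see Alexandrino & Bettiol, 2015).

- Regular points form an open dense set, on which $N_s$ consists of the gradients of smooth invariant functions.
- Every normal vector is a limit of normal vectors at regular points.
- A geodesic normal to one orbit is normal to all orbits it meets, and any two orbits are joined by such a *normal geodesic*.
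- A normal geodesic through a regular point is regular except at isolated times.

**Lemma 12 (Normal Nullity).** *Let $W$ be an $\mathcal I$-equivariant vector bundle on $\tilde M$ with an invariant connection. Suppose $K_W(p,\cdot)=0$ for all normal $p$ at regular points. Let $\mathcal A$ be the span of the sections $D_{Z_1}\cdots D_{Z_j}\big(K_W(Z,Z')\big)$, where $j\ge0$ and all fields are Killing. Then $\Delta=\{a:K_W(a,\cdot)=0\}$ has constant rank, and the common kernel of $\mathcal A$ is a flat parallel subbundle.*

*Proof.* By continuity, the hypothesis holds for all normal vectors. For a normal geodesic $\gamma$, pull $W$ back to $\mathcal I\times\mathbb R$ by $(k,t)\mapsto k\gamma(t)$. The curvature vanishes on $\partial_t$. After trivializing by transport in $t$, the connection is therefore independent of $t$. Hence every element of $\mathcal A$ is parallel along $\gamma$.

The family $\mathcal A$ is $\mathcal I$-invariant, so its common kernel has constant rank. Likewise, the space of Killing fields $Z$ with $K_W(Z,Z')(s)=0$ for all $Z'$ has constant codimension, which equals that of $\Delta_s$. The common kernel is preserved by each $D_Z$ and by transport along normal geodesics, so it is parallel. The curvature vanishes on it. □

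Assume now that $M$ is tame and that $\mathcal I$ is not transitive.

**Step 1 (A quotient with an invariant metric).** Let $G$ be the group of diffeomorphisms of $O(\tilde M)$ generated by $O(d)$ and the flows of constant fields. It is transitive and commutes with $\mathcal I$. By Lemma 1, $G$-invariant distributions are the same as parallel subbundles of $E$.

Let $\mathcal S$ be the family of functions $f\circ g$, with $f$ a smooth invariant function on $\tilde M$ and $g\in G$. Let $F_-$ be the common kernel of their differentials. It is parallel and contains the Killing jets. Its annihilator is the smallest parallel subbundle of $E^*$ containing every $df$. In particular $F_-\ne E$.

Identify two frames when all functions in $\mathcal S$ agree on them, and let $Y$ be the quotient. It is compact and Hausdorff, and $G$ acts on it. The quotient map is open, because the same constant flows sweep out neighbourhoods of equivalent frames. Near any frame, finitely many members of $\mathcal S$ have independent differentials and determine all the others, so they give a chart. Thus $Y$ is a compact manifold, and $O(\tilde M)\to Y$ is an $\mathcal I$-invariant submersion with kernel $F_-$.

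For each $g\in G$, tameness bounds $\|d(g^j)\|$ by a polynomial in $|j|$. So the stabilizer of $y\in Y$ acts on $T_yY$ with unit eigenvalues. Choose an irreducible subspace, give it an invariant inner product by Lemma 7(a), and translate by $G$. This yields a $G$-invariant distribution on $Y$ with an invariant metric $q$. Its preimage is a parallel subbundle $F\supsetneq F_-$. The bundle $Q=F/F_-$ and its parallel metric $q$ are $\mathcal I$-invariant.

**Step 2 ($Q$ is flat).** The dual of (2) is
$$D_a(b,\eta)=\big(\nabla_ab+\langle\eta,R(a,\cdot)\rangle,\ \nabla_a\eta+a\wedge b\big).$$
For an invariant function $f$, write $p=\nabla f$ and $C=\operatorname{Hess}f$. Using the Ricci identity for the second formula,
$$D_adf=(Ca,\ a\wedge p),\qquad D^2_{a,a}df=\big(\langle(\nabla_\bullet C)a,a\rangle,\ 2a\wedge Ca\big).\tag{6}$$
Both covectors annihilate $F_-$. Lemma 8 therefore gives
$$K_Q(a,p)=0,\qquad K_Q(a,Ca)=0.\tag{7}$$

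Lemma 12 now applies to $Q$. Suppose $K_Q\neq0$. Let $\Delta$ be its nullity distribution, and let $\Pi$ be the orthogonal projection onto $\mathcal H=\Delta^\perp$. The distribution $\mathcal H$ is tangent to the orbits.

*(a) Killing fields in $\mathcal H$ stay bounded.* Write $K_Q(a,b)=\sum_\alpha\langle\Omega_\alpha a,b\rangle e_\alpha$ in an orthonormal basis of $\mathfrak{so}(Q)$, and set $S=(-\sum_\alpha\Omega_\alpha^2)^{1/2}$. This tensor is smooth and $\mathcal I$-invariant, with kernel $\Delta$. By cocompactness it is uniformly positive on $\mathcal H$. By (7), $C$ commutes with each $\Omega_\alpha$, hence with $S$ and $\Pi$.

Let $\gamma$ be a normal geodesic through a regular point, and take the $e_\alpha$ parallel along it. At a regular time, choose $f$ with $\nabla f=\dot\gamma$. The Bianchi identity and (7) give
$$(D_pK_Q)(a,b)=-K_Q(Ca,b)-K_Q(a,Cb).$$
Thus $\dot\Omega_\alpha=-2C\Omega_\alpha$, and $S^2$ has derivative $-4CS^2$. It follows that
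$$\dot\Pi=0,\qquad \dot S=-2CS.$$
A Killing field $Z$ commutes with $\nabla f$, so $\dot Z=CZ$. Hence $\langle SZ,Z\rangle$ is constant along $\gamma$.

These equations also show that if $Z\in\mathcal H$ at a regular time, then $Z\in\mathcal H$ at nearby times. Killing fields are Jacobi fields, so the Jacobi operator preserves $\mathcal H$ at regular times, and by continuity at all times. Therefore such a $Z$ stays in $\mathcal H$ along the whole of $\gamma$, and it is bounded there.

*(b) An energy identity.* The function $\ell=-\frac12\log\det(S|_{\mathcal H})$ is smooth and invariant. The equation for $\dot S$ gives
$$\operatorname{tr}(\Pi\operatorname{Hess}f)=\langle\nabla\ell,\nabla f\rangle\tag{8}$$
for every invariant $f$.

Sum the second formula in (6) over an orthonormal basis $(c_j)$ of $\mathcal H$. The $V$-part cancels, because $C$ is symmetric and preserves $\mathcal H$. Also $\operatorname{tr}((\nabla\Pi)C)=0$, because $\nabla\Pi$ is off-diagonal. Hence
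$$\sum_jD^2_{c_j,c_j}df=d\operatorname{tr}(\Pi C)=d\langle\nabla\ell,\nabla f\rangle=D_p\,d\ell+D_{\nabla\ell}\,df.$$

Let a bar denote the image in $Q^*$. Apply (8) to the invariant function $\frac12|\overline{df}|_q^2$ and substitute the last display. The term $q(D_{\nabla\ell}\overline{df},\overline{df})$ appears on both sides and cancels, leaving
$$\sum_j|D_{c_j}\overline{df}|_q^2=-q(D_p\overline{d\ell},\ \overline{df}).\tag{9}$$

*(c) Both sides of (9) vanish.* Fix a regular point, an invariant $f$, and $c\in\mathcal H$. Let $\gamma$ have initial velocity $\nabla f$, and choose a Killing field with $Z(\gamma(0))=c$.

The covector $(\dot\gamma,0)$ is parallel along $\gamma$. Differentiate it along the flow of $Z$, and use $K_Q(\dot\gamma,Z)=0$. This shows that the image $\bar\xi$ of $(\dot Z,Z\wedge\dot\gamma)$ in $Q^*$ is parallel too. By (6), $\bar\xi(0)=D_c\overline{df}$.

The function $\phi(t)=q\big(\overline{d\ell},\overline{(\dot\gamma,0)}\big)$ is bounded, by cocompactness. Apply (9) at each regular time, to a function whose gradient there is $\dot\gamma$. This gives $\dot\phi\le0$ and
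$$|\bar\xi|_q^2\le-|Z|^2\,\dot\phi .$$
The left side is constant and $Z$ is bounded. If $\bar\xi\ne0$, then $\phi$ would decrease at least linearly, which is impossible. So
$$D_c\overline{df}=0\quad\text{for all }c\in\mathcal H.\tag{10}$$

*(d) Flatness.* By the Bianchi identity, $\Delta$ is integrable and the connection on $Q^*$ is locally pulled back from its leaf space. Killing fields preserve $\Delta$. So every $X$ in the family $\mathcal A$ of $Q^*$ is parallel along $\Delta$.

We claim $X\overline{df}=0$ for all $X\in\mathcal A$. This holds for $X=K_{Q^*}(Z,Z')$, because $K$ takes values in $V$ and $df$ annihilates $V$. Suppose it holds for $X$, and let $w$ be the $\Delta$-component of a Killing field $Z$. By (10),
$$(D_ZX)\overline{df}=-XD_Z\overline{df}=-XD_w\overline{df}=(D_wX)\overline{df}=0 .$$
The claim follows by induction.

By Lemma 12, all $\overline{df}$ lie in a flat parallel subbundle. By Step 1, they generate $Q^*$. Hence $K_Q=0$.

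**Step 3 (Curvature differences lie in the isotropy).** Let $F_+$ be the distribution generated by $F$ under brackets. It is $G$-invariant, so it has constant rank and is integrable. Its leaves project into leaves of a foliation of $Y$. Since $G$ is transitive, $(Q,q)$ makes the latter equiregular sub-Riemannian manifolds.

Let $\mathcal L$ be a leaf of $F_+$, and fix $u_1\in\mathcal L$ and $a,b\in\mathbb R^d$. By (1), the vertical field $u\mapsto(0,R_u(a,b)-R_{u_1}(a,b))$ belongs to the Lie algebra generated by constant fields. So it descends to $Y$, where it preserves $(Q,q)$. It vanishes at the image of $u_1$, and by (4) its linearization on $Q$ there is $K_Q(a,b)=0$. By (CL), its flow fixes the whole leaf in $Y$. Thus
$$(R_u-R_{u_1})(a,b)\in F_-(u)\cap V\qquad\text{for all }u,u_1\in\mathcal L.$$

Let $\mathfrak b\subset\mathfrak{so}(d)$ be the Lie algebra generated by all $(R_{u_1}-R_{u_2})(a,b)$ with $u_1,u_2\in\mathcal L$. The space $F_-(u)\cap V$ is an isotropy algebra of $O(d)$ on $Y$. By subtraction, it contains $\mathfrak b$ for every $u\in\mathcal L$. So $\mathfrak b$ fixes the image of $\mathcal L$ pointwise.

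By (6), $F_-\cap V$ annihilates normal vectors at regular points. For $\zeta\in F_+$, the tensor $\zeta R$ takes values in $\mathfrak b$, so pair symmetry gives $(\zeta R)(p,\cdot)=0$ for such normal $p$. Hence Lemma 12 applies to $F_+$.

**Step 4 (Locally homogeneous quotients).** Since $F_+\supsetneq F_-$, some $df$ is nonzero on $F_+$ at a frame $u_0$ over a regular point $s_0$. From now on, $\mathcal L$ is the leaf through $u_0$. Put $\mathfrak f=F_+(u_0)$ and $\mathfrak f_-=F_-(u_0)$, as subspaces of $\mathbb R^d\oplus\mathfrak{so}(d)$.

Constant flows preserve the foliation, so the constant fields in $\mathfrak f$ span $T\mathcal L$ everywhere. Both $\mathfrak f$ and $\mathfrak f_-$ are closed under the bracket (1) at $u_0$, the latter because it consists of the constant fields vanishing at one point of $Y$. The algebra $\mathfrak f\cap V$ preserves $\mathcal L$, so it normalizes $\mathfrak b$. By Step 3,
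$$\mathfrak b\subset\mathfrak f_-,\qquad[\mathfrak b,\mathfrak f]\subset\mathfrak f_-.\tag{11}$$

Split $\mathbb R^d=U_0\oplus U_1\oplus\dots\oplus U_m$ orthogonally, with $U_0$ the fixed space of $\mathfrak b$ and the other summands irreducible. Pair symmetry and the first Bianchi identity split every $\mathfrak b$-valued curvature tensor into tensors supported on the individual $U_i$. Such tensors generate $\mathfrak b$. Therefore $\mathfrak b=\bigoplus_{i\ge1}\mathfrak b_i$, with $\mathfrak b_i\subset\mathfrak{so}(U_i)$ irreducible, and $\mathfrak f\cap V$ preserves each $U_i$. Let $\Pi_i$ be the projection onto $U_i$.

Let $U$ be the projection of $\mathfrak f$ to $\mathbb R^d$. It strictly contains the tangent space to the orbit, which contains each $U_i$ with $i\ge1$. Choose a $\mathfrak b$-equivariant linear lift $J\mapsto(J,\Lambda J)\in\mathfrak f$ of $U$.

Fix $i\ge1$. For $w\in U\cap U_i^\perp$, define $\Theta_w:U_i\to U_i$ by $\Theta_wa=\Pi_i(\Lambda a)w$. Both $\Theta_w$ and $\Lambda w$ commute with $\mathfrak b_i$. In particular $\Lambda w$ preserves $U_i$, and so
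$$\Pi_iAw=\Theta_w\Pi_iJ\qquad\text{for all }(J,A)\in\mathfrak f.\tag{12}$$

By irreducibility, the symmetric part of $\Theta_w$ is a scalar $\alpha$. Along the flow of $(w,\Lambda w)$, equations (1) and (12) show that vectors tangent to $\mathcal L$ obey $\Pi_i\dot J=(\Theta_w-\Lambda w)\Pi_iJ$. Thus $|\Pi_iJ|$ is proportional to $e^{\alpha t}$. Tameness forces $\alpha=0$, so $\Theta_w$ is skew.

Define
$$\rho_i:\mathfrak f\to U_i\oplus\mathfrak{so}(U_i),\qquad \rho_i(J,A)=\big(\Pi_iJ,\ \Pi_iA\Pi_i-\Theta_{J-\Pi_iJ}\big).$$
View $\rho_i$ as a pair of one-forms $(\theta_i,\omega_i)$ on $\mathcal L$. Equations (1) and (12) give $d\theta_i=-\omega_i\wedge\theta_i$, with $\omega_i$ skew. So $\ker\theta_i$ is integrable, and $|\theta_i|^2$ descends to a Riemannian metric on the local leaf space $B_i$.

The form $\theta_i$ defines a map $\Phi_i$ from a neighbourhood of $u_0$ in $\mathcal L$ to $O(B_i)$. The structure equation has a unique skew solution, so $\omega_i$ is the pullback of the Levi-Civita form. Therefore $\Phi_i$ carries each constant field $\zeta\in\mathfrak f$ to the constant field $\rho_i\zeta$, and $\rho_i$ preserves the brackets (1). Comparing brackets at $u$ and $u_0$ gives
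$$R_u-R_{u_0}=\sum_{i\ge1}\big(R^i_{\Phi_i(u)}-R^i_{\Phi_i(u_0)}\big),\tag{13}$$
where $R^i$ is the curvature of $B_i$.

Killing fields of $\tilde M$ lift to fields tangent to $\mathcal L$ that commute with constant fields. They descend to Killing fields of $B_i$ spanning its tangent spaces. Thus each $B_i$ is locally homogeneous.

**Step 5 (Removing the rotations).** Choose a nonzero normal vector $p\in U$, and put $\zeta=(p,\Lambda p)$. Since $p\in U_0$, we have $\rho_i\zeta=(0,A_i)$ with $A_i$ in the centralizer $\mathfrak c_i$ of $\mathfrak b_i$ in $\mathfrak{so}(U_i)$. By Schur's lemma, $\mathfrak c_i$ is $0$, $\mathfrak u(1)$ or $\mathfrak{sp}(1)$, and its nonzero elements are multiples of complex structures.

Let $\rho=\bigoplus_i\rho_i$, and let $\mathfrak s_i$ be the subalgebra $\rho(\mathfrak f_-)\cap\mathfrak{so}(U_i)$.

*Claim: if $A_i\notin\mathfrak s_i$, then $B_i$ is flat.*

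The space $\rho(\mathfrak f)\cap(U_i\oplus\mathfrak{so}(U_i))$ contains $[\mathfrak b_i,\rho(\mathfrak f)]$, so it projects onto $U_i$. It is invariant under the bracket with $\rho\zeta$, hence under the rotations $e^{tA_i}$. One of these rotations is $-1$, which sends $(J,A)$ to $(-J,A)$. Therefore $U_i\oplus0\subset\rho(\mathfrak f)$.

By (11), $U_i\oplus0=[\mathfrak b_i,U_i\oplus0]\subset\rho(\mathfrak f_-)$. Taking brackets shows that $R^i$, at $\Phi_i(u_0)$, takes values in $\mathfrak s_i$.

Every element of $\mathfrak s_i$ is the restriction of $\Lambda w-\Theta_w$ plus an element of $\mathfrak f\cap V$, for some $w\perp U_i$. So it normalizes $\mathfrak b_i$. The normalizer of $\mathfrak b_i$ in $\mathfrak{so}(U_i)$ is $\mathfrak b_i+\mathfrak c_i$, and $\mathfrak b_i\subset\mathfrak s_i$. Hence $\mathfrak s_i=\mathfrak b_i+\mathfrak c'$, where $\mathfrak c'=\mathfrak s_i\cap\mathfrak c_i$ is a proper subalgebra of $\mathfrak c_i$. There are two cases.

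- *$\mathfrak c'=0$.* Then $\mathfrak s_i=\mathfrak b_i$ has no centre and commutes with a complex structure. So it lies in a special unitary algebra.
- *$\mathfrak c_i=\mathfrak{sp}(1)$ and $\mathfrak c'=\mathbb Rj$.* Then $\mathfrak b_i$ is quaternion-linear, so it lies in a special unitary algebra. Differentiating (13) along $\zeta$ shows that $A_i\cdot R^i$ takes values in $\mathfrak b_i$. Hence $[A_i,R^i(a,b)]\in\mathfrak s_i$. Write $R^i(a,b)=\beta+\lambda j$ with $\beta\in\mathfrak b_i$. Then $\lambda[A_i,j]\in\mathbb Rj$. But $[A_i,j]$ is nonzero and orthogonal to $j$, so $\lambda=0$.

In both cases $R^i$ takes values in a special unitary algebra, so its Ricci tensor vanishes. By local homogeneity and (RF), $B_i$ is flat. This proves the claim.

**Step 6 (A transverse Killing field).** By the claim, there is $\zeta_-\in\mathfrak f_-$ such that $\zeta_0=\zeta-\zeta_-$ satisfies $\rho_i\zeta_0=0$ for every non-flat $B_i$. The position component of $\zeta_-$ is tangent to the orbit. So that of $\zeta_0$ still has normal part $p\neq0$.

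A short path in the orbit of $s_0$ lifts to $\mathcal L$. There it is an integral curve of a time-dependent constant field in $\mathfrak f$. The flow of this field descends through each $\Phi_i$, so it preserves $\ker\rho_i$. By (13) and (4), $K$ annihilates the transport of $\zeta_0$ along every such path.

Differentiate this statement along concatenated flow lines of Killing fields. It follows that the family $\mathcal A$ of $F_+$ annihilates $\zeta_0$. By Lemma 12, $\zeta_0$ lies in a flat parallel subbundle of $E$. Since $\tilde M$ is simply connected, $\zeta_0$ is the jet of a Killing field. That field has a nonzero component normal to the orbit at $s_0$, which is impossible. Hence $\mathcal I$ is transitive.

**Step 7 (Isotropy).** The Killing jets form a parallel subbundle $\mathfrak k$, which descends to $M$. Suppose the isotropy groups are finite, so that $\mathfrak k\cap V=0$. Choose a minimal parallel subbundle $F\supsetneq\mathfrak k$ over $M$. The quotient $F/\mathfrak k$ has a parallel metric by Lemma 7, so it is flat by Lemma 8. Then $K$ maps $F$ into $\mathfrak k\cap V=0$. Thus $F$ is flat and consists of Killing jets, contradicting $F\ne\mathfrak k$. □
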